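# On the Domain of the Operator-Valued R-Transform: Phase Diagrams of Rank-One Coupled Spherical Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponent of $L$ coupled rank-one spherical integrals is governed by the diagonal operator-valued R-transform as long as the positive parameters lie in the domain of that transform. For $L=1$ the domain is an interval. We ask which shapes it can take for $L\ge2$.

For $L=2$ we answer this up to approximation. A nonempty closed subset of the quadrant is a limit of complements of such domains, locally in Hausdorff distance and in area, if and only if it is a union of pairwise non-crossing rays. Finite unions of disjoint wedges with positive apexes and disjoint sets of strictly positive directions occur exactly. For every $L\ge2$, the complement can meet a given affine hyperplane in any prescribed compact subset of the open orthant.

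In particular, two coupled spheres can leave and re-enter the high-temperature phase any number of times as they are cooled. All examples are bounded operators that are limits of real block matrices without outliers. Their norms depend on the prescribed set.

*MSC:* 60B20, 46L54, 82B26. *Keywords:* spherical integral, operator-valued R-transform, re-entrant phase transition, linearly accessible domain.

## 1. Introduction

The rank-one Harish-Chandra–Itzykson–Zuber integral of a self-adjoint matrix $E_N$ is $\mathbb E\exp(N\theta\,u^\dagger E_Nu)$. Here $u$ is uniform on the unit sphere of $\mathbb R^N$ ($\beta=1$) or $\mathbb C^N$ ($\beta=2$). Guionnet and Maïda [9, Theorems 2 and 6] found its exponent for all $\theta>0$. Below a threshold it equals $\theta\int_0^1R(2\theta w/\beta)\,dw$. Above the threshold the saddle point sticks to the top of the spectrum, as in the condensed phase of the spherical model [2]. There is at most one transition.

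Bohnacker and Müller [4] introduced coupled spherical integrals, which in rank one read
$$
I_N(\theta)=\mathbb E\exp\Big\{N\sum_{l,k=1}^L\sqrt{\theta_l\theta_k}\;u_l^\dagger E_{lk}u_k\Big\}.\tag{1.1}
$$
The $u_l$ are independent uniform unit vectors, and $Z_N=(E_{lk})$ is self-adjoint. For an R-cyclic limit $Z$ and small $P=2\theta/\beta$ they obtain
$$
\lim_{N\to\infty}\frac1N\log I_N(\theta)=\frac\beta2\int_0^1\operatorname{tr}\big(R_Z(wP)P\big)\,dw,\tag{1.2}
$$
where $R_Z$ is the R-transform over the diagonal matrices. They define $R_Z$ by inverting the Stieltjes transform on an explicit part of the region where the resolvent is negative definite. The use of the segment in (1.2) is justified in [4, Section 3.3] by convergence of the cumulant series.

The Stieltjes transform is invertible on the whole negative definite region. This gives $R_Z$ a natural domain, which is the high-temperature phase of (1.1). We ask: **which shapes can this domain have?** For uncoupled spheres it is a box. One might expect it always to be star-shaped about the origin, so that cooling a condensed system keeps it condensed. We show that this is false, and that for two spheres the only constraint, up to approximation, is one imposed by convexity.

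The paper contributes the following.

- An exact realization, for $L=2$, of finite families of disjoint wedges with disjoint positive directions as condensed phases.
- A necessary and sufficient geometric condition, for $L=2$, for a closed set to be a limit of condensed phases.
- An exact realization, for every $L\geq 2$, of arbitrary compact phase diagrams on the positive part of a hyperplane.

Low-temperature results for a single matrix were extended to finite and sublinear rank in [8, 10]. Bousseyroux and Potters [5] study a transition between delocalized and localized saddle points for a non-Hermitian integral over two vectors. We know of no earlier work on which phase diagrams occur for (1.1).

Several ideas come from other fields.

- The gradient of a non-steep convex function can have a non-convex range. This is familiar for exponential families [1, 7].
- Planar domains whose complement is a union of non-crossing rays are Biernacki's linearly accessible domains [3]. Lewandowski [13] identified them with Kaplan's close-to-convex domains [11].
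- Bending the central path of a logarithmic barrier by additional constraints is a known device in optimization [6].
- Prescribed sequences of transitions were constructed for symbolic systems in [12].

Our main tool is a recursive splitting of planar families of wedges, which produces logarithmic potentials with prescribed gradients. Section 2 states the results, Section 3 collects preliminaries, and Section 4 contains the proofs.

## 2. Statement of the Main Results

We identify real diagonal $L\times L$ matrices with vectors. Put $Q=(0,\infty)^L$ and $\mathbf 1=(1,\dots,1)$. The notation $X\succ0$ means that $X$ is positive and invertible.

**Definition 2.1.** A *model* is a self-adjoint $L\times L$ matrix $Z$ over a unital $C^*$-algebra with a faithful tracial state $\varphi$. With $\varphi_L(X)=\sum_l\varphi(X_{ll})$, set
$$
\mathcal S_Z=\{S\in\mathbb R^L:S\succ Z\},\qquad F_Z(S)=\varphi_L\log(S-Z),
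$$
$$
\mathcal W_Z=\nabla F_Z(\mathcal S_Z),\qquad \mathcal C_Z=Q\setminus\mathcal W_Z,\qquad \Phi_Z(P)=\inf_{S\in\mathcal S_Z}\{P\cdot S-F_Z(S)\}.
$$
We call $\mathcal C_Z$ the *condensed set*. A model is *commutative* if $Z$ is a bounded random real symmetric $L\times L$ matrix and $\varphi$ is the expectation.

In the convention of [4], $-\nabla F_Z$ is the diagonal Stieltjes transform. Hence $\mathcal W_Z$ is the domain of $R_Z(P)=(\nabla F_Z)^{-1}(P)-P^{-1}$.

We say that $Z_N\to Z$ *without outliers* if $\sup_N\|Z_N\|<\infty$ and, for each $S\in\mathbb R^L$, the spectral distribution and the bottom of the spectrum of $S-Z_N$ converge to those of $S-Z$. Every commutative model is such a limit (Section 3.2). The following extension of the outlier-free case of [9, Theorem 6] links these definitions to the integral.

**Proposition 2.1 (The exponent).** *If $Z_N\to Z$ without outliers, then for all $\theta\in Q$ and $P=2\theta/\beta$,*
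$$
\lim_{N\to\infty}\frac1N\log I_N(\theta)=\frac\beta2\Big(\Phi_Z(P)-\sum_l\log P_l-L\Big).\tag{2.1}
$$
*This function of $P\in Q$ is analytic on $\mathcal W_Z$, with gradient $\frac\beta2R_Z$. It is not analytic at any point of $Q\cap\overline{\mathcal W_Z}\cap\overline{\operatorname{int}\mathcal C_Z}$.*

Formula (2.1) reduces to (1.2) whenever the segment $(0,P]$ lies in $\mathcal W_Z$.

Let $L=2$. A *wedge* is a set $a+N$, where $a\in Q$ and $N=\{s\nu^-+t\nu^+:s,t\ge0\}$ with $\nu^\pm\in Q$. The case $\nu^-=\nu^+$, a ray, is allowed. Wedges $a_j+N_j$ are *separated* if they are pairwise disjoint and $N_j\cap N_k=\{0\}$ for $j\ne k$.

**Theorem 2.1 (Exact diagrams for $L=2$).** *Every finite union of separated wedges is the condensed set of a commutative model.*

For example, take one wedge with apex $(2,1)$ and directions $(1,2)$ and $(1,3)$. Along $P=(w,w)$, the model is condensed exactly when $5/2\le w\le3$.

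Rays are closed half-lines. Two rays *cross* if they are not parallel and meet at a point that is an endpoint of neither.

**Theorem 2.2 (All diagrams for $L=2$, up to approximation).** *For a nonempty closed set $C\subset[0,\infty)^2$, the following are equivalent.*

1. *$C$ is a union of pairwise non-crossing rays.*
2. *There are models $Z^{(n)}$ with $\operatorname{dist}(p,\mathcal C_{Z^{(n)}})\to\operatorname{dist}(p,C)$ for every $p\in\mathbb R^2$.*
3. *There are commutative models as in (2) for which, in addition, the area of $\mathcal C_{Z^{(n)}}\triangle C$ in every bounded set tends to zero.*

Thus two crossing rays cannot be approximated, while a ray with a second ray branching off it can. Non-commuting entries produce no further limiting diagrams. The sufficiency of disjointness is a planar phenomenon.

**Proposition 2.2 (Three spheres).** *For $L=3$ there are three disjoint rays in $Q$, with pairwise non-parallel directions in $Q$, whose union is not the condensed set of any model.*

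Every point of a condensed set lies on a ray contained in that set (Property 3.1). In codimension one, however, compact diagrams are unrestricted.

**Theorem 2.3 (Arbitrary compact diagrams on a hyperplane).** *Let $L\ge2$, let $H\subset\mathbb R^L$ be an affine hyperplane, and let $K\subset H\cap Q$ be compact. There is a commutative model with*
$$
\mathcal C_Z\cap H=K,
$$
*such that the interior of $K$ relative to $H$ lies in $\operatorname{int}\mathcal C_Z$.*

For $L=2$ and $H$ a line through the origin, any compact subset of $(0,\infty)$ is therefore the set of condensed inverse temperatures. If $K$ is the closure of its relative interior, then (2.1), as a function on $Q$, is singular at every relative boundary point of $K$.

We treat only rank one and positive parameters, and we claim no bound on $\|Z\|$ that is uniform over diagrams. An exact description of all condensed sets for $L=2$, and an analogue of Theorem 2.2 for $L\ge3$, are not obtained here.

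## 3. Preliminaries

### 3.1. Boundary values of the Stieltjes transform

We drop the subscript $Z$. The set $\mathcal S$ is open and convex, and $\mathcal S+\overline Q=\mathcal S$. For $S\in\overline{\mathcal S}$ define
$$
g(S)=\lim_{t\downarrow0}\nabla F(S+t\mathbf 1)\in(0,\infty]^L,\qquad N(S)=\{\nu:\nu\cdot(S'-S)\ge0\ \text{for all }S'\in\mathcal S\}.
$$
The limit is monotone. At a boundary point, $N(S)$ is a nonzero cone in $\overline Q$. A boundary point is *soft* if $g(S)$ is finite. The next statement is a form of standard convex duality; compare [15, Theorem 25.6].

**Property 3.1 (Fibres).** *The function $\Phi$ is concave and $C^1$ on $Q$. On $\mathcal W$ it is analytic with nonsingular Hessian, and $\nabla\Phi=(\nabla F)^{-1}$. Moreover,*
$$
\mathcal C=\bigsqcup_{S\text{ soft}}\big(g(S)+N(S)\big),
$$
*and $\nabla\Phi=S$ on $g(S)+N(S)$.*

### 3.2. Commutative models

For a compactly supported finite positive measure $\mu$ on real symmetric $L\times L$ matrices, put
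$$
\mathcal S_\mu=\{S:S\succ A\text{ for all }A\in\operatorname{supp}\mu\},\qquad F_\mu(S)=\int\log\det(S-A)\,d\mu(A).
$$
The total mass $M$ is irrelevant. If $Z$ has the law of $A/M$ under $\mu/M$, then $\nabla F_Z(S)=\nabla F_\mu(MS)$. So $\mu$ and $Z$ have the same condensed set, and Property 3.1 applies to $\mu$.

Adding measures adds the functions $F$ and $g$ and intersects the domains. A finitely supported measure has no soft points.

To obtain matrices from a probability measure $\mu$, take an equidistributed sequence $A_1,A_2,\dots$ in its support and let $E_{lk}=\operatorname{diag}((A_i)_{lk})_{i\le N}$. Then $S-Z_N$ is a permuted direct sum of the $S-A_i$, so $Z_N\to Z$ without outliers. Conjugating by a block-diagonal matrix with independent Haar blocks changes neither (1.1) nor these spectra. It makes the limit R-cyclic in the sense of [14], as assumed in [4], but we do not use this.

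For $x\in\mathbb R^L$, $T>0$ and $\nu\in Q$ with $\mathbf 1\cdot\nu=1$, let $v=(\sqrt{\nu_l})_l$ and
$$
B(x,\nu,T)=\operatorname{diag}(x)-T(I-vv^{\mathsf T}).
$$
A *logarithmic sum* is a finite sum $f=\sum_mc_m\log\ell_m$, where $c_m>0$ and the $\ell_m$ are affine with $\nabla\ell_m\in Q$. Its domain is the set where all $\ell_m>0$.

**Property 3.2 (Approximate half-spaces).** *Let $B=B(x,\nu,T)$.*

1. *If $S\succ B$, then $\nu\cdot(S-x)>0$.*
2. *If $\nu\cdot(S-x)>2|S-x|^2/T$, then $S\succ B$.*
3. *Let $X$ be a compact subset of the domain of a logarithmic sum $f$. There are finitely supported $\mu$ with $X\subset\mathcal S_\mu$ such that the first and second derivatives of $F_\mu$ are arbitrarily close to those of $f$ on $X$.*

We also need a way to make a boundary soft. Let $\sigma$ be the probability measure on $[0,1]$ with density proportional to $e^{-1/y}$. The function $\Lambda(s)=\int\log(s+y)\,d\sigma(y)$ is smooth on $[0,\infty)$ with $\Lambda''<0$. Fix a smooth concave extension to $\mathbb R$.

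For a compactly supported probability measure $\rho$ on symmetric matrices, let $\hat\rho$ be the law of $A-yI$ under $\rho\otimes\sigma$. Then $\mathcal S_{\hat\rho}=\mathcal S_\rho$, and $F_{\hat\rho}$ is the restriction of
$$
\widetilde F_\rho(S)=\int\operatorname{tr}\Lambda(S-A)\,d\rho(A),\tag{3.1}
$$
which is smooth and concave on $\mathbb R^L$. For $\rho$ supported in a fixed compact set, its derivatives of each order are locally bounded uniformly in $\rho$. They depend continuously on $\rho$ in the weak topology.

## 4. Proofs

### Proof of Property 3.1

Extend $F$ to $\overline{\mathcal S}$ by the decreasing limit of $F(S+t\mathbf 1)$ as $t\downarrow0$. The extension is concave and upper semicontinuous. With $G=(S-Z)^{-1}$ and diagonal $h$,
$$
-\nabla^2F(S)[h,h]=\varphi_L(hGhG)\ge|h|^2/\|S-Z\|^2.
$$
So $F$ is strongly concave on bounded sets, up to the boundary. On $\overline{\mathcal S}$ we have $s_l\ge-\|Z\|$ and $F(S)\le\sum_l\log(s_l+\|Z\|)$. Thus, for $P\in Q$, the function $P\cdot S-F(S)$ has a unique minimizer $S(P)\in\overline{\mathcal S}$. By convex duality, $\Phi$ is $C^1$ with $\nabla\Phi(P)=S(P)$. The assertions on $\mathcal W$ follow from the inverse function theorem.

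It remains to show that a boundary point $S$ is the minimizer exactly when it is soft and $P-g(S)\in N(S)$. If $S$ is the minimizer, differentiation along $\mathbf 1$ gives $\mathbf 1\cdot g(S)\le\mathbf 1\cdot P$, so $S$ is soft.

Now let $S$ be soft, let $S'\in\mathcal S$, and put $S_t=(1-t)S+tS'$. For constants $0<c_1<c_2$,
$$
(1-t)(S-Z)+c_1t\preceq S_t-Z\preceq(1-t)(S-Z)+c_2t .
$$
Since inversion reverses order and the logarithm preserves it, $\nabla F(S_t)\to g(S)$ and $F(S_t)\to F(S)$ as $t\downarrow0$. The right derivative of $P\cdot S_t-F(S_t)$ at $0$ is therefore $(P-g(S))\cdot(S'-S)$. By convexity, $S$ is the minimizer if and only if all these derivatives are nonnegative. ∎

### Proof of Property 3.2

Write $D=\operatorname{diag}(S-x)$. Then $v^{\mathsf T}(S-B)v=\nu\cdot(S-x)$, which gives (1).

The hypothesis of (2) forces $\|D\|<T/2$. The compression of $S-B$ to $v^\perp$ is then at least $T/2$. Its Schur complement is at least $\nu\cdot(S-x)-2\|D\|^2/T>0$, which gives (2).

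Finally, $\det(S-B)$ is a polynomial in $T$ with leading term $T^{L-1}\nu\cdot(S-x)$. Write each $\ell_m$ as a positive multiple of $\nu_m\cdot(S-x_m)$ and take $\mu=\sum_mc_m\delta_{B(x_m,\nu_m,T)}$. Letting $T\to\infty$ and using (2) proves (3). ∎

### Proof of Proposition 2.1

Regard each block as a real space of dimension $n=\beta N$, and take traces over $\mathbb R$. With $x_l=\sqrt{nP_l}\,u_l$, the exponent in (1.1) is $\frac12\langle x,Z_Nx\rangle$. Put
$$
V=(2\pi)^{-Ln/2}\int_{\max_l|\,|x_l|^2/n-P_l|\le\delta}e^{\langle x,Z_Nx\rangle/2}\,dx .
$$
Polar coordinates give
$$
\tfrac2n\log V=\tfrac2n\log I_N+\textstyle\sum_l\log P_l+L+O(\delta)+o(1).
$$

If $S\in\mathcal S$, then eventually $S\succ Z_N$ with a uniform gap. Hence
$$
V\le e^{n(P\cdot S+O(\delta))/2}\det(S-Z_N)^{-1/2}.
$$
This proves the upper bound in (2.1).

For the lower bound, let $\log_\eta$ be the $C^1$ function that equals $\log$ on $[\eta,\infty)$ and is affine below $\eta$, where $1/\eta>\max_lP_l$. The functions
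$$
J_{N,\eta}(S)=P\cdot S-\tfrac1n\operatorname{tr}\log_\eta(S-Z_N)
$$
are coercive on $\mathbb R^L$, uniformly in $N$. Let $S_N$ be a minimizer and put $\Sigma=\log_\eta'(S_N-Z_N)$. Then $\frac1n\operatorname{tr}\Sigma_{ll}=P_l$, and $\Sigma$ and $\Sigma^{-1}$ are bounded uniformly in $N$.

For $x\sim\mathcal N(0,\Sigma)$, the quantities $|x_l|^2/n$ and $\langle x,(\Sigma^{-1}+Z_N)x\rangle/n$ have variance $O(1/n)$. Changing measure gives
$$
\tfrac2n\log V\ge\tfrac1n\operatorname{tr}(\log\Sigma+I+\Sigma Z_N)-o(1)=J_{N,\eta}(S_N)-o(1).
$$
The equality uses $\log_\eta s=cs-1-\log c$ for $c=\log_\eta's$.

As $N\to\infty$, $J_{N,\eta}$ converges locally uniformly to $P\cdot S-\varphi_L\log_\eta(S-Z)$. As $\eta\downarrow0$, these continuous coercive functions increase to $P\cdot S-F(S)$ on $\overline{\mathcal S}$. By faithfulness they increase to $+\infty$ elsewhere. Their minima therefore converge to $\Phi(P)$, proving (2.1).

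Suppose $\Phi$ were analytic on a ball meeting both $\mathcal W$ and $\operatorname{int}\mathcal C$. By Property 3.1, $\det\nabla^2\Phi$ would vanish on an open subset of the ball but not on all of it, which is impossible. ∎

### Proof of Theorem 2.1

Normalize all directions by $\mathbf 1\cdot\nu_j^\pm=1$. Let $\Gamma\subset Q$ be an open convex cone. We say that wedges *belong to* $\Gamma$ if all $a_j$ and $\nu_j^\pm$ lie in $\Gamma$.

**Lemma 4.1 (Splitting).** *Given $n\ge2$ separated wedges belonging to $\Gamma$, there are $c\in\Gamma$, a vector $d$, and a partition of the indices into nonempty sets $J',J''$ with the following property. The wedges $a_j-c+N_j$ belong to $\Gamma'=\Gamma\cap\{p:d\cdot p>0\}$ for $j\in J'$, and to $\Gamma''=\Gamma\cap\{p:d\cdot p<0\}$ for $j\in J''$.*

*Proof.* Choose linear coordinates in which $\Gamma$ is the open quadrant. Let $c^0\in\Gamma$ be the coordinatewise minimum of the $a_j$. The directions of $N_j$ have polar angles in an interval $[\alpha_j^-,\alpha_j^+]\subset(0,\pi/2)$, and these intervals are disjoint. If $a_j\ne c^0$, let $\phi_j$ be the angle of $a_j-c^0$.

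We find $\alpha$ and a partition into nonempty sets such that the angles $\phi_j,\alpha_j^\pm$ are at most $\alpha$ on $J'$ and exceed $\alpha$ on $J''$.

Suppose first that some $a_i=c^0$. Every other wedge then lies, together with its directions, strictly on one side of wedge $i$. Exchanging coordinates if necessary, some wedge lies on the side of larger angles. Take $\alpha=\alpha_i^+$.

Otherwise $\phi_i=0$ and $\phi_k=\pi/2$ for some $i,k$. Let $[0,\alpha]$ be the connected component of $0$ in the union of the intervals $[\phi_m,\alpha_m^+]$ with $\phi_m\le\alpha_m^+$. We claim that
$$
\phi_j\le\alpha\iff\alpha_j^+\le\alpha .
$$
The case $\phi_j\le\alpha<\alpha_j^+$ would enlarge the component. In the case $\alpha_j^+\le\alpha<\phi_j$, there is $m\ne j$ with
$$
\phi_m\le\alpha_j^+<\alpha_m^+<\phi_j .
$$
In polar coordinates about $c^0$, the edges of wedges $j$ and $m$ with angles $\alpha_j^+$ and $\alpha_m^+$ are graphs over $(\alpha_j^+,\alpha_m^+)$. The radius of the first blows up only at the left end, and that of the second only at the right end. So they meet, contradicting disjointness. This proves the claim.

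Since $\alpha$ is one of the $\alpha_m^+$, the inequality $\alpha_j^+>\alpha$ implies $\alpha_j^->\alpha$. Take $J'=\{j:\alpha_j^+\le\alpha\}$, which contains $i$ but not $k$.

Choose $d$ orthogonal to a direction of angle slightly larger than $\alpha$, and positive on directions of smaller angle. Put $c=c^0-\delta\nu_i^+$ with $\delta>0$ small. All required inequalities are now strict. ∎

**Lemma 4.2 (Interpolation).** *Given separated wedges belonging to $\Gamma$, there are a logarithmic sum $f$, whose vectors $\nabla\ell_m$ lie in $\Gamma$ and span $\mathbb R^2$, and points $x_j$ in its domain, such that*
$$
\nabla f(x_j)=a_j,\qquad \nu_j^\pm\cdot(x_k-x_j)>0\quad(k\ne j).\tag{4.1}
$$

*Proof.* For one wedge, write $a_1=\xi_1+\xi_2$ with independent $\xi_1,\xi_2\in\Gamma$. Take $x_1=0$ and $f=\sum_m\log(1+\xi_m\cdot S)$.

For more wedges, apply Lemma 4.1. By induction, the two translated families have sums $f_1$ and $f_2$, for $\Gamma'$ and $\Gamma''$ respectively, with points $y_j$. Put
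$$
f(S)=\varepsilon f_1(S/\varepsilon)+\varepsilon f_2\big((S-d)/\varepsilon\big)+\varepsilon^{-1}\log(1+\varepsilon\,c\cdot S).
$$
As $\varepsilon\to0$, the affine functions in $f_2$ tend to $+\infty$ at $y-d/\varepsilon$. Those in $f_1$ do so at $y+d/\varepsilon$. Hence, in $C^1$ near the respective points $y_j$,
$$
\nabla f(\varepsilon y)\to\nabla f_1(y)+c,\qquad \nabla f(d+\varepsilon y)\to\nabla f_2(y)+c .
$$
The Hessians of $f_1$ and $f_2$ are nonsingular. For small $\varepsilon$ we can therefore solve $\nabla f(x_j)=a_j$, with $x_j=\varepsilon(y_j+o(1))$ on $J'$ and $x_j=d+\varepsilon(y_j+o(1))$ on $J''$.

The inequalities in (4.1) persist within each class. Between classes they follow from $d\cdot\nu_j^\pm>0$ on $J'$ and $d\cdot\nu_j^\pm<0$ on $J''$. ∎

**Lemma 4.3 (One soft point).** *Let $L=2$ and $B=B(x,\nu,T)$. Let $\omega$ be the law of $B-uu^{\mathsf T}$, where $u$ has density proportional to $(u\cdot v)^2$ on the unit circle. Then $\mathcal S_\omega=\{S\succ B\}$, and $x$ is its only soft point.*

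*Proof.* Every vector is orthogonal to some $u$, which gives the domain. At a boundary point, $S-B$ has a unit kernel vector $w$. Its other eigenvalue $\kappa$ is positive, because its off-diagonal entry is nonzero. Then
$$
\operatorname{tr}(S-B+uu^{\mathsf T})^{-1}=\frac{\kappa+1}{\kappa\,(u\cdot w)^2}.
$$
This is integrable against $(u\cdot v)^2$ exactly when $w=\pm v$. Since $(S-B)v=\operatorname{diag}(S-x)v$, that happens exactly when $S=x$. ∎

We now prove the theorem. Apply Lemma 4.2 with $\Gamma=Q$. By Property 3.2(3) and the inverse function theorem, (4.1) also holds with $F_{\mu_0}$ in place of $f$, for a finitely supported $\mu_0$ and slightly moved points $x_j\in\mathcal S_{\mu_0}$.

Let $y=(y_j)$ range over a small neighbourhood of $(x_j)$. By Property 3.2(2), we can fix $T$ such that $y_k\succ B(y_j,\nu_j^\pm,T)$ for all $k\ne j$. Let $\omega_j^\pm$ be the corresponding measures from Lemma 4.3, and put
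$$
\mu=\mu_0+\varepsilon\sum_j(\omega_j^-+\omega_j^+).
$$
A soft point of $\mu$ must be soft for every summand on whose boundary it lies. So the soft points are exactly the $y_j$. By Property 3.2(1) and (2), the tangent cone of $\mathcal S_\mu$ at $y_j$ is $\{h:\nu_j^\pm\cdot h\ge0\}$, whence $N(y_j)=N_j$.

Finally, $g(y_j)=\nabla F_{\mu_0}(y_j)+\varepsilon b_j(y)$ with $b_j$ smooth. Indeed, $\omega_j^\pm$ contribute constants by translation invariance, and $\omega_k^\pm$ contribute smooth functions of $y_j-y_k$. For small $\varepsilon$, the implicit function theorem gives $y$ with $g(y_j)=a_j$ for all $j$. Property 3.1 completes the proof. ∎

### Proof of Theorem 2.2

Clearly (3) implies (2).

Assume (2). By Property 3.1, each $\mathcal C_{Z^{(n)}}$ is a union of non-crossing rays, namely those issuing from the apexes of its cones. Choose a countable dense set of points $p_i\in C$. For each $i$, take tails of such rays whose endpoints tend to $p_i$. Along a diagonal subsequence their directions converge.

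The limiting rays lie in $C$. They do not cross, because crossing is an open condition. For the same reason, the closure of this family is non-crossing, and it covers $C$. This proves (1).

Assume (1). Call $\tau=P_1+P_2$ *time* and $P_2-P_1$ *position*. A ray with direction
$$
\nu(t)=\tfrac12(1-t,\,1+t),\qquad -1\le t\le1,
$$
is born at some time and then moves with velocity $t$. The distance between two non-crossing rays cannot decrease once both are born. Hence the length $|C_\tau|$ of the slice of $C$ at time $\tau$ is nondecreasing.

Fix a large $R$, put $\Delta=\{P\in\overline Q:\tau\le R\}$, and let $\varepsilon=R/k$ with $k$ a large integer. Constants in $O(\varepsilon)$ depend only on $R$.

*Step 1: finitely many rays.* Proceed through $i=k-1,k-2,\dots,0$. Divide the line of time $i\varepsilon$ into closed cells of length $\eta_i\le\varepsilon$, and mark the two extreme points of $C_{i\varepsilon}$ in each cell that it meets. For each marked point, select one ray of the given family through it, and keep its tail from that point.

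The intervals between the marks of each cell cover $C_{i\varepsilon}$. Call such an interval *bad* if, at time $R$, its two rays are at least $\varepsilon$ apart or have a ray from a previous stage strictly between them. The number of bad intervals is at most $2R/\varepsilon$ plus the number of rays from previous stages. Choose $\eta_i$ so that their total length is at most $\varepsilon$.

Delay all births by $\varepsilon/2$, and discard duplicates and rays contained in others. The remaining rays are disjoint. Number them $r_1,\dots,r_n$ by position at time $R$. Let $b_j$ be the later birth time of $r_j$ and $r_{j+1}$. Call gap $j$ *narrow* if these two rays are less than $\varepsilon$ apart at time $R$. Let $U$ be the union, over narrow gaps, of the regions between $r_j$ and $r_{j+1}$ during $[b_j,R]$.

If an interval at time $i\varepsilon$ is not bad, the region between its rays belongs to $U$ during $[(i+1)\varepsilon,R]$. Therefore $|U_\tau|\ge|C_{\tau-2\varepsilon}|-\varepsilon$ for $2\varepsilon\le\tau\le R$, and
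$$
\operatorname{area}(U)\ge\operatorname{area}(C\cap\Delta)-O(\varepsilon).\tag{4.2}
$$
Also, every point of $C$ with time at most $R-\varepsilon$ is within $O(\varepsilon)$ of some $r_j$.

We perturb the rays so that they are separated. First apply an affine map close to the identity that moves all endpoints $a_j$ and directions into $Q$. Then replace each normalized direction $\nu_j$ by $\nu_j+\delta a_j$. Rays that were parallel now lie on distinct lines through $-\nu_j/\delta$, so they are disjoint and not parallel. Other pairs stay disjoint and non-parallel for small $\delta$. The preceding estimates persist, and each $r_j\cap\Delta$ is within $\varepsilon$ of $C$. Let $t_1<\dots<t_n$ be the new velocities.

*Step 2: filling the gaps.* Take $f$ and $x_j$ from Lemma 4.2. By (4.1),
$$
\nu(s)\cdot(x_{j+1}-x_j)=M_j(t_j^*-s)\quad\text{for all }s,
$$
with $M_j>0$ and $t_j<t_j^*<t_{j+1}$. Choose a continuous $\varrho>0$ on $[-1,1]$ that has mass $M_j$ and mean $t_j^*$ on each $[t_j,t_{j+1}]$. Define $x(t)$ by $x(t_1)=x_1$ and $x'(t)=\varrho(t)(1+t,\,t-1)$. Then $x(t_j)=x_j$ for all $j$, and
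$$
\nu(s)\cdot(x(t)-x(s))=\int_s^t(u-s)\varrho(u)\,du=q(s,t)(t-s)^2,\tag{4.3}
$$
where $q$ is continuous and positive with $q(t,t)=\varrho(t)/2$.

Concentrate $\varrho$ near the $t_j^*$. The arc is then as close as we wish to the polygonal line through the $x_j$, and it lies in the domain of $f$.

Put $\gamma(t)=\nabla f(x(t))$ and $r(t)=\gamma(t)+[0,\infty)\nu(t)$, so that $r(t_j)=r_j$. These rays are pairwise disjoint. Indeed, for $p\in r(t)$ and $p'\in r(s)$ with $s\ne t$, strict concavity of $f$ and (4.3) give
$$
(p-p')\cdot(x(t)-x(s))<0 .
$$
The function $\mathbf 1\cdot\nabla f$ is convex, being a positive combination of the $1/\ell_m$. We may thus assume that $r(t)$ is born by time $b_j+\varepsilon$ for $t\in[t_j,t_{j+1}]$.

*Step 3: delaying births.* Choose $t_0\in(-1,t_1)$ and $t_{n+1}\in(t_n,1)$. Put $b_j^*=b_j$ for narrow gaps, and $b_j^*=R+1$ for all other $j\in\{0,\dots,n\}$. Define
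$$
\lambda(t)=\chi(t)\big(b_j^*-\mathbf 1\cdot\gamma(t)\big)_+\qquad(t_j\le t\le t_{j+1}).
$$
Here $\chi$ is continuous with values in $[0,1]$. It vanishes at $t_1,\dots,t_n$ and equals one outside very small neighbourhoods of these points.

Inside $\Delta$, the tail of $r(t)$ from $\gamma(t)+\lambda(t)\nu(t)$ stays within $O(\varepsilon)$ of $C$. If $\chi(t)=1$, it lies in a narrow gap or misses $\Delta$. If $\chi(t)<1$, it is close to some $r_j$.

Extend $\lambda$ to a continuous nonnegative function on $[-1,1]$, and put
$$
f_\eta(S)=\frac{\sqrt\eta}{\pi}\int_{-1}^1\lambda(s)\sqrt{q(s,s)}\,\log\big(\eta+\nu(s)\cdot(S-x(s))\big)\,ds .
$$
By (4.3) and the Poisson kernel limit,
$$
\nabla f_\eta(x(t))=\frac1\pi\int_{-1}^1\frac{\sqrt{\eta\,q(s,s)}}{\eta+q(s,t)(t-s)^2}\,\lambda(s)\nu(s)\,ds\longrightarrow\lambda(t)\nu(t)
$$
as $\eta\downarrow0$, uniformly on $[t_0,t_{n+1}]$. Replace $f_\eta$ by a Riemann sum with interior nodes, add $f$, and apply Property 3.2(3). We obtain a finitely supported $\mu_0$ whose domain contains $X=x([t_0,t_{n+1}])$, with $\nabla F_{\mu_0}(x(t))$ uniformly as close as we wish to $\gamma(t)+\lambda(t)\nu(t)$.

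*Step 4: the model.* By (4.3) and Property 3.2(2), there is $T$ with $x(t)\succeq B(x(s),\nu(s),T)$ for all $s,t\in[t_0,t_{n+1}]$. Let $\rho$ be the law of this matrix for uniform $s$. Let $D$ be the coordinatewise minimum of $X$, and put
$$
\mu=\mu_0+\zeta(\hat\rho+\delta_D).
$$
The arc $X$ is the graph of a decreasing function. So every $S\succ D$ outside $X+Q$ lies coordinatewise below a point of $X$. Property 3.2(1) then gives $\mathcal S_\mu=X+Q$.

The soft points are the $x(t)$ with $t_0<t<t_{n+1}$, and their normals are $\nu(t)$. Hence $\mathcal C_\mu$ consists of the rays with direction $\nu(t)$ and endpoint
$$
\nabla F_{\mu_0}(x(t))+\zeta\nabla\widetilde F_\rho(x(t))+\zeta\,(x(t)-D)^{-1}.
$$
The last term is positive, so the rays with $t$ near $t_0$ or $t_{n+1}$ miss $\Delta$. For small $\zeta$, all other rays are as close as we wish to the tails from Step 3.

Thus $\mathcal C_\mu\cap\Delta$ lies within $O(\varepsilon)$ of $C$, and each $r_j\cap\Delta$ lies within $\varepsilon$ of $\mathcal C_\mu$. In a narrow gap, the rays form a continuous family born by time $b_j+2\varepsilon$, whose end members are close to $r_j$ and $r_{j+1}$. By the intermediate value theorem, these families cover $U$ up to area $O(\varepsilon)$.

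Since $C$ is closed, the area of $(\mathcal C_\mu\setminus C)\cap\Delta$ tends to zero with $\varepsilon$. By (4.2), so does the area of $(C\setminus\mathcal C_\mu)\cap\Delta$. A diagonal sequence with $R\to\infty$ proves (3). ∎

### Proof of Proposition 2.2

Consider the disjoint rays
$$
r_1=\{(t,0,1)\},\qquad r_2=\{(1,t,0)\},\qquad r_3=\{(0,1,t)\},\qquad t\ge-2 .
$$
An invertible affine map places them, and their directions, in $Q$. Suppose the image is a condensed set. By Property 3.1 each ray is a single fibre. In the original coordinates we then have a concave function with distinct constant gradients $S_j$ on the $r_j$.

Concavity gives $(S_1-S_2)\cdot(t-1,-t',1)\le0$ for all $t,t'\ge-2$. The vector $\mathbf 1$ is interior to the cone generated by the $(t-1,-t',1)$, so $(S_1-S_2)\cdot\mathbf 1<0$. By cyclic symmetry, the same holds for $S_2-S_3$ and $S_3-S_1$. Adding the three inequalities gives a contradiction. ∎

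### Proof of Theorem 2.3

If $K$ is empty, take $Z=0$. Otherwise write $H=\{P:m\cdot P=b\}$. Choose $c\in Q\setminus H$ with $K\subset c+Q$. Choose also a compact convex neighbourhood $K'$ of $K$ in $H$, contained in $c+Q$. Put
$$
h(S)=1-\sum_l1/s_l,\qquad \Omega=\{S\in Q:h(S)>0\}=\{S\succ\mathbf 1\mathbf 1^{\mathsf T}\}.
$$
The Hessian of $h$ is negative definite on $Q$.

*Step 1: a family of models.* For $\varepsilon>0$ and a compactly supported probability measure $\rho$, let
$$
\mu=\varepsilon^{-1}\delta_{-(\varepsilon c)^{-1}}+\varepsilon\,\delta_{\mathbf 1\mathbf 1^{\mathsf T}}+\varepsilon\hat\rho .
$$
Then $\mathcal S_\mu=\Omega\cap\mathcal S_\rho$. On this set, $F_\mu$ equals $u+\varepsilon\log h$ up to a constant, where
$$
u(S)=\varepsilon^{-1}\sum_l\log(1+\varepsilon c_ls_l)+\varepsilon\sum_l\log s_l+\varepsilon\widetilde F_\rho(S).
$$
For $P\in Q$, the function $P\cdot S-u-\varepsilon\log h$ is strictly convex and coercive on $\Omega$, and it blows up at $\partial\Omega$. Its unique critical point $S(P)$ depends smoothly on $P$, and
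$$
P\in\mathcal W_\mu\iff S(P)\in\mathcal S_\rho.\tag{4.4}
$$
The critical point equations are
$$
P=\nabla u(S)+\lambda\nabla h(S),\qquad \lambda h(S)=\varepsilon.\tag{4.5}
$$

As $\varepsilon\to0$, we have $u\to c\cdot S$ in $C^3_{\rm loc}(Q)$, uniformly over $\rho$ supported in a fixed compact set. For $P\in K'$, the limiting system has the solution
$$
S_0(P)_l=\sqrt{\lambda/(P_l-c_l)},\qquad \sqrt\lambda=\sum_l\sqrt{P_l-c_l}.
$$
Its Jacobian in $(S,\lambda)$ is invertible, since $\lambda>0$, $\nabla^2h\prec0$ and $\nabla h\ne0$. The implicit function theorem gives $S\to S_0$ in $C^2(K')$, with the same uniformity in $\rho$.

When $P\in H$, the first equation in (4.5) recovers $P$ from $S$ through
$$
\lambda=\frac{b-m\cdot\nabla u(S)}{m\cdot\nabla h(S)}.
$$
The denominator is nonzero near $S_0(K')$, because $c\notin H$. Thus $S_0$ has a smooth left inverse and is bi-Lipschitz on $K'$. Moreover, there is an open neighbourhood $V$ of $S_0(K)$ such that, for small $\varepsilon$,
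$$
P\in H\cap Q,\quad S(P)\in V\quad\Longrightarrow\quad P\in K'.\tag{4.6}
$$

*Step 2: cutting off $K$.* Choose a smooth $\psi\ge0$ on $H$ that is positive exactly on the relative interior of $K$. On $K'$ put
$$
x(P)=S(P)+\varepsilon\psi(P)\mathbf 1 .
$$
Let $\nu(P)$ be the normal to this hypersurface with $\mathbf 1\cdot\nu=1$. It converges uniformly to $\nu_0(P)$, the normalization of $\nabla h(S_0(P))\in Q$.

Strong concavity of $h$ on compact sets gives $\kappa>0$ such that
$$
\nu_0(P)\cdot(S_0(P')-S_0(P))\ge2\kappa|P'-P|^2\qquad(P,P'\in K').
$$
The left side and $\nu(P)\cdot(x(P')-x(P))$ both vanish to second order at $P'=P$. Their Hessians in $P'$ differ by $o(1)$ uniformly. Taylor's formula therefore gives, for small $\varepsilon$,
$$
\nu(P)\cdot(x(P')-x(P))\ge\kappa|P'-P|^2.\tag{4.7}
$$

Write $S\wedge R$ for coordinatewise truncation at $R$. For large $R$ there is $\delta>0$ such that
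$$
\nu_0(P)\cdot(S\wedge R-S_0(P))\ge2\delta\qquad(P\in K,\ S\in\overline\Omega\setminus V).
$$
If no coordinate is truncated, this follows from strict concavity and compactness. Otherwise it follows from the size of $R$. For small $\varepsilon$, the same bound holds with $\nu,x,\delta$ in place of $\nu_0,S_0,2\delta$.

Combine this with (4.7) and Property 3.2(2). There is $T$, depending only on the limiting data, such that for $P\in K$ the matrix $B_P=B(x(P),\nu(P),T)$ satisfies
$$
x(P')\succ B_P\quad(P'\in K'\setminus\{P\}),\qquad S\succeq S\wedge R\succ B_P\quad(S\in\Omega\setminus V).\tag{4.8}
$$

*Step 3: a fixed point.* Let $\mathcal B$ be the ball of symmetric matrices of norm at most $T+\max_{K'}|S_0|+1$. Fix $\varepsilon$ so small that, for every $\rho$ supported in $\mathcal B$, the preceding statements hold and all $B_P$ lie in $\mathcal B$.

Fix a probability measure with support $K$, and send $\rho$ to the image of this measure under $P\mapsto B_P$. By (3.1) and (4.5), this map is weakly continuous on the compact convex set of probability measures on $\mathcal B$. The Schauder–Tychonoff theorem gives a fixed point $\rho$, for which
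$$
\mathcal S_\rho=\{S:S\succ B_P\text{ for all }P\in K\}.
$$

If $P\in K$, then $\nu(P)\cdot(S(P)-x(P))=-\varepsilon\psi(P)\le0$. By Property 3.2(1) and (4.4), $P\in\mathcal C_\mu$. If $\psi(P)>0$, the inequality is strict and persists when $S(P)$ is replaced by $S(P')$ with $P'\in Q$ near $P$. In that case $P\in\operatorname{int}\mathcal C_\mu$.

If $P'\in K'\setminus K$, then $S(P')=x(P')$. If $P'\in(H\cap Q)\setminus K'$, then $S(P')\notin V$ by (4.6). In both cases (4.8) gives $S(P')\in\mathcal S_\rho$, so $P'\in\mathcal W_\mu$. Hence $\mathcal C_\mu\cap H=K$. ∎
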